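# A note on origin-free quantile curves for circular conditional densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular quantiles depend on the origin. We ask whether conditional quantile *curves*, characterized by the constant probability that any two of them enclose, can be drawn without an origin, and at what statistical price. We consider smooth rules, defined at every smooth positive density, that obtain the slope of the curves linearly from the derivative of the conditional density. For a circular predictor these rules are of two kinds: either the curves never wind around the response circle, or for some densities they fail to close after one turn. The rule of least mean squared slope is rotationally equivariant and of the second kind. One turn advances all its curves by the same probability $\rho$. For joint densities bounded away from zero in a Hölder ball of known order $1/2<s\le2$, we show that the minimax absolute error has order $n^{-1/2}+n^{-(4s-2)/(4s+1)}$ for $\rho$, and $n^{-s/(2s+1)}+n^{-(4s-2)/(4s+1)}$ for a point of a curve. In this range, the usual quantile regression rate is therefore retained exactly when $s\ge(1+\sqrt{33})/8$. On sufficiently large balls, the lower bounds hold for every rule of the second kind.

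**Keywords:** Circular data; conditional quantiles; minimax rates; rotation number; rotational equivariance; von Mises kernel.

**AMS Subject Classification:** 62G08; 62G20; 62H11

## 1. Introduction

An angle becomes a number only after a point of the circle has been declared to be zero. Densities are merely shifted by this choice, while distribution functions and quantiles are altered by it. This is one of the main reasons given by Di Marzio, Fensore, Panzera and Taylor [1] for estimating the conditional density of a circular response instead of its conditional quantiles.

What one reads from a quantile regression plot, however, is a family of curves, any two of which bound a band of constant conditional probability. This property does not mention an origin. It is then natural to ask whether the curves can be drawn without one, and how well they can be estimated. When the predictor is also an angle, as when wind direction is related to the time of day, there is a further question: does a curve return to its starting point after a full turn?

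Nonparametric circular quantile regression is studied in [2], and a data-dependent origin for the distribution function is proposed in [3]. Equivariant quantile regions nested around a centre are constructed in [4] and, with covariates, in [5]. A centre cannot be chosen continuously and equivariantly for all densities, as the uniform one shows. To our knowledge, the questions above have not been considered.

In this note we compare neighbouring conditional densities instead of centring each one. We show that a smooth rule of this type, defined at all smooth positive densities, can follow the data around the circle only if its curves sometimes fail to close. The same feature makes the curves harder to estimate than ordinary quantiles when the density is rough. We prove lower bounds for all such rules, and attain them for the rule of least mean squared slope by correcting the local constant estimator of [1].

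Several ingredients come from elsewhere. The least mean squared slope is the velocity field of optimal transport [6]; for the circle, see [7] and the curvature result in [8]. The integral that measures its failure to close is known in physics as the net transport of an adiabatic Brownian ratchet [9]. Expansion around a pilot, $U$-statistic correction and lower bounds by random signs are classical tools for integral functionals of a density [10–12]. The exponent $(4s-2)/(4s+1)$ is the one that [10] would formally give for a derivative of order one half. Our contributions are the link with conditional quantiles, the lower bounds for all rules that follow the data, and the matching estimators.

Section 2 defines the curves and the estimators. Section 3 gives the rates for circular and linear conditioning, and Section 4 contains explicit examples. Proofs are in the Appendix.

## 2. Origin-free quantile curves and their estimators

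Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $(\Theta_1,\Phi_1),\dots,(\Theta_n,\Phi_n)$ be a random sample from a positive density $p$ on $\mathbb T^2$, for the moment smooth. Write $\langle a\rangle(\varphi):=\int_{\mathbb T}a(\theta,\varphi)\,d\theta$. Then $g:=\langle p\rangle$ is the design density and $f:=p/g$ is the conditional density.

Let $W$ be the odd periodic function equal to $(\pi-t)/(2\pi)$ on $(0,2\pi)$, and let $J$ denote convolution with $W$ in $\theta$. Thus $Ja$ is the zero-mean primitive of $a-\langle a\rangle/(2\pi)$. Put
$$S:=\partial_\varphi J,\qquad F(\theta\mid\varphi):=\frac{\theta}{2\pi}+Jf(\theta\mid\varphi),\quad\theta\in\mathbb R,$$
so that $\partial_\theta F=f$.

A *system of quantile curves* is a family of continuous functions $q_t:\mathbb R\to\mathbb R$, $t\in\mathbb R$, such that $\int_{q_t(\varphi)}^{q_{t'}(\varphi)}f(\theta\mid\varphi)\,d\theta=t'-t$ for all $t,t',\varphi$. Equivalently,
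$$F(q_t(\varphi)\mid\varphi)=t+\Gamma(\varphi) \tag{1}$$
for some continuous function $\Gamma$. Adding a constant to $\Gamma$ only relabels the curves. If $\Gamma$ is differentiable, the curve through $(\theta,\varphi)$ has slope
$$v=(\Gamma'-Sf)/f. \tag{2}$$

A *rule* chooses $\Gamma$ by
$$\Gamma'(\varphi)=\alpha_{f(\cdot\mid\varphi)}\big(\partial_\varphi f(\cdot\mid\varphi)\big).$$
Here $\alpha_h(a)$ is defined for all smooth positive densities $h$ and smooth zero-mean functions $a$ on $\mathbb T$. We require it to be linear in $a$, jointly continuous in the $C^\infty$ topology, and continuously differentiable in $h$ on finite-dimensional affine families. By linearity, the curves are unaffected by a reparametrization of the predictor.

The rule is *equivariant* if $\alpha_h(a)$ is unchanged when $h$ and $a$ are rotated together. Ordinary quantiles with origin $o$ correspond to $\alpha_h(a)=Ja(o)$, which is not equivariant.

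The *rotation number* of $f$ under a rule is $\rho:=\Gamma(2\pi)-\Gamma(0)$. By (1),
$$q_t(\varphi+2\pi)=q_{t+\rho}(\varphi),\qquad q_{t+1}(\varphi)=q_t(\varphi)+2\pi .$$
One turn of the predictor therefore advances every curve by the probability $\rho$. The curves close after one turn if and only if $\rho$ is an integer, and they then wind $\rho$ times around the response circle.

Call a rule *flat* if
$$\Omega_h(a,b):=\frac{d}{dx}\big\{\alpha_{h+xa}(b)-\alpha_{h+xb}(a)\big\}\Big|_{x=0}$$
vanishes identically, and *curved* otherwise.

Our main example minimizes $\mathrm E[v^2\mid\Phi=\varphi]=\langle(\Gamma'-Sf)^2/f\rangle$. This gives the *least-slope rule*
$$\Gamma'=\langle r\,Sf\rangle,\qquad r:=\frac{1/f}{\langle1/f\rangle}. \tag{3}$$
It is equivariant. It averages the fixed-origin rules over all origins, with most weight where observations are least likely.

**Proposition 2.1.** *Under a flat rule, $\rho=0$ for every smooth positive $f$. Under a curved rule, $\rho$ is not an integer for some smooth positive $f$. The least-slope rule is curved.*

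*Proof.* See Appendix. ∎

Flat equivariant rules exist, for instance $\alpha=0$, but they cannot follow the data. Suppose that $\Theta\mid\Phi=\varphi$ is von Mises with mean direction $\varphi$. Under a flat rule, $q_t(\varphi)-\varphi$ decreases by $2\pi$ over a turn. Every curve thus crosses the antimode, however large the concentration. Avoiding this requires a curved rule. Cutting the circle opposite to the mean direction escapes the alternative only because that direction is undefined for some densities.

The rotation number of (3) also matters if one insists on closed curves. Replacing $\Gamma'$ in (3) by $\Gamma'+e$ adds $\int_{\mathbb T}g\langle1/f\rangle e^2$ to $\mathrm E[v^2]$. Among systems that close with winding number $d$, the smallest addition is, by the Cauchy–Schwarz inequality,
$$(d-\rho)^2\Big/\int_{\mathbb T}\{g\langle1/f\rangle\}^{-1}.$$
So the best winding number is an integer nearest to $\rho$.

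We now construct estimators for rule (3). Fix $\theta_0$ and $\varphi_0<\varphi_1\le\varphi_0+2\pi$, and put $\Delta:=\Gamma(\varphi_1)-\Gamma(\varphi_0)$. The curve through $(\theta_0,\varphi_0)$ takes at $\varphi_1$ the value $q$ defined by
$$F(q\mid\varphi_1)=F(\theta_0\mid\varphi_0)+\Delta. \tag{4}$$

Let $K_\kappa$ be the von Mises kernel with concentration $\kappa$, and split the sample into two halves. From the first half compute the density estimator $\tilde p$ with kernel $K_\kappa\otimes K_\kappa$, and the corresponding $\tilde g,\tilde f,\tilde r$. Thus $\tilde f$ is the local constant estimator of [1]. To each of the $m$ observations in the second half associate the signed measures
$$A_i:=\tilde f+\frac{1}{\tilde g(\Phi_i)}\{\delta_{\Theta_i}-\tilde f(\cdot\mid\Phi_i)\}\otimes\delta_{\Phi_i},$$
$$R_i:=\tilde r-\frac{\tilde r(\Theta_i\mid\Phi_i)}{\tilde p(\Theta_i,\Phi_i)}\{\delta_{\Theta_i}-\tilde r(\cdot\mid\Phi_i)\}\otimes\delta_{\Phi_i},$$
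where a function stands for the measure with that density. Their means equal $f$ and $r$ up to terms quadratic in $\tilde p-p$.

With $D_N(t):=(2\pi)^{-1}\sum_{|k|\le N}e^{\mathrm ikt}$, define the symmetric bilinear form
$$B_N(a,b):=\iint W(\theta-\theta')\,D_N'(\varphi-\varphi')\,a(d\theta',d\varphi')\,b(d\theta,d\varphi),$$
and set
$$T:=\frac1{m(m-1)}\sum_{i\ne j}B_N(A_i,\chi R_j),\qquad\chi(\varphi):=\int_{\varphi_0}^{\varphi_1}K_\lambda(\varphi-t)\,dt. \tag{5}$$

The estimator $\hat\Delta$ is the average of $T$ and its version with the halves exchanged, truncated to $[-n,n]$. For $\varphi_1=\varphi_0+2\pi$ we have $\chi\equiv1$, and we write $\hat\rho$ for $\hat\Delta$.

Finally, let $\hat f$ be the local constant estimator from the whole sample with both concentrations equal to $\lambda$, and let $\hat F:=\theta/(2\pi)+J\hat f$. We define $\hat q$ by (4) with $\hat F$ and $\hat\Delta$ in place of $F$ and $\Delta$. Rotating $\theta_0$ and all the responses by a common angle leaves $\hat\rho$ unchanged and rotates $\hat q$ by that angle.

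## 3. Asymptotics

### 3.1. Circular conditioning

Let $[\,\cdot\,]_s$ be the Hölder seminorm, and put
$$\|a\|_{C^s}:=\begin{cases}\|a\|_\infty+[a]_s,&0<s\le1,\\ \|a\|_\infty+\|\nabla a\|_\infty+[\nabla a]_{s-1},&1<s\le2.\end{cases}$$
For $L>4\pi^2$, let $\mathcal P(s,L)$ be the set of densities on $\mathbb T^2$ with $\|p\|_{C^s}\le L$ and $p\ge1/L$.

For $s>1/2$, rule (3) extends to this class as
$$\Gamma(\varphi)=\int_{\mathbb T}\int_0^\varphi r(\theta\mid t)\,d_tJf(\theta\mid t)\,d\theta,$$
the inner Riemann–Stieltjes integral existing by Young's theorem [13]. Define
$$u_n:=n^{-(4s-2)/(4s+1)}\quad\text{if }s>1/2,\qquad u_n:=1\quad\text{if }s\le1/2.$$

**Theorem 3.1.** *Let $1/2<s\le2$, consider the least-slope rule, and take*
$$\kappa=n^{1/(s+1)}/\log^2n,\qquad\lambda=n^{2/(2s+1)},\qquad N=\lceil n^{2/(4s+1)}\rceil .$$
*Then, for all large $n$, uniformly over $p\in\mathcal P(s,L)$,*
$$\mathrm E|\hat\rho-\rho|\le C\big(n^{-1/2}+u_n\big),\qquad\mathrm E|\hat q-q|\le C\big(n^{-s/(2s+1)}+u_n\big),$$
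*where $C$ depends only on $s$ and $L$.*

*Proof.* See Appendix. ∎

The term $u_n$ cannot be removed by changing the estimator or by choosing another curved rule.

**Theorem 3.2.** *Let $\rho$ and $q$ be defined by any curved rule, let $0<s\le2$, and fix $\theta_0$ and $\varphi_0<\varphi_1<\varphi_0+2\pi$. There is $L_0$ such that, for each $L>L_0$, some $c>0$ and all large $n$,*
$$\inf_{\check\rho}\sup_p\mathrm E|\check\rho-\rho|\ge c\big(n^{-1/2}+u_n\big),\qquad\inf_{\check q}\sup_p\mathrm E\,\mathrm{dist}(\check q,q)\ge c\big(n^{-s/(2s+1)}+u_n\big).$$
*The infima are over all estimators, the suprema are over the smooth members of $\mathcal P(s,L)$, and $\mathrm{dist}$ is arc length. For the least-slope rule one can take $L_0=4\pi^2$.*

*Proof.* See Appendix. ∎

The term $u_n$ comes from small loops of the conditional density. Each loop moves the curves in proportion to its area, and many loops too small to be detected can add up. Comparing exponents gives the following.

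**Corollary 3.3.** *For the least-slope rule and $1/2<s\le2$, with $\theta_0,\varphi_0,\varphi_1$ as in Theorem 3.2, the rates in Theorem 3.1 are minimax over $\mathcal P(s,L)$. The rate for $\rho$ is $n^{-1/2}$ if and only if $s\ge5/4$. The rate for $q$ is $n^{-s/(2s+1)}$ if and only if $4s^2-s-2\ge0$, that is,*
$$s\ge(1+\sqrt{33})/8\approx0.843 .$$

The rate $n^{-s/(2s+1)}$ is that of euclidean quantile regression [14]. For $s=2$, the smoothness assumed in [1], the error of $\hat q$ has order $n^{-2/5}$. This is smaller than the error $n^{-1/3}$ of the conditional density estimators in [1], although (3) involves both $1/f$ and a derivative. For $s\le1/2$, Theorem 3.2 shows that no curved rule admits uniformly consistent estimation on large balls.

**Theorem 3.4.** *In the setting of Theorem 3.1, let $5/4<s\le2$ and fix $p\in\mathcal P(s,L)$. Then*
$$\sqrt n\,(\hat\rho-\rho)=\frac1{\sqrt n}\sum_{i=1}^n\psi(\Theta_i,\Phi_i)+o_P(1),\qquad\psi:=\frac{Sr-\langle f\,Sr\rangle+rv}{g},$$
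*with $v$ given by (2) and (3). The function $\psi$ is the efficient influence function of $\rho$, and $\sqrt n(\hat\rho-\rho)\to N(0,\mathrm E\psi^2)$ in distribution.*

*Proof.* See Appendix. ∎

### 3.2. Linear conditioning

For a real predictor $X$ the question of closing does not arise, but (1)–(4) still define the curves. Fix $\theta_0$ and points $x_0<x_1$ interior to a compact interval $I$, and define $q$ by (4) with $x_0,x_1$ in place of $\varphi_0,\varphi_1$. Let $\mathcal P_I(s,L)$ be the set of densities on $\mathbb T\times\mathbb R$ whose restriction to $\mathbb T\times I$ satisfies $\|p\|_{C^s}\le L$ and $p\ge1/L$.

**Theorem 3.5.** *For the least-slope rule and $1/2<s\le2$, an equivariant estimator of $q$ has mean absolute error $O(n^{-s/(2s+1)}+u_n)$ uniformly over $\mathcal P_I(s,L)$. For any curved rule, $0<s\le2$ and sufficiently large $L$, no estimator has a smaller order of maximal risk over the smooth restrictions in this class.*

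*Proof.* See Appendix. ∎

## 4. Examples

Consider the location model $f(\theta\mid\varphi)=h(\theta-\mu(\varphi))$, with $h$ and $\mu$ smooth and $\mu(\varphi+2\pi)=\mu(\varphi)+2\pi d$. Here $Sf=-\mu'\{f-1/(2\pi)\}$, so (3) gives
$$\Gamma'=\frac{\mu'}{2\pi}\Big(1-\frac{4\pi^2}{\int1/h}\Big),\qquad\rho=d\Big(1-\frac{4\pi^2}{\int1/h}\Big).$$
For von Mises errors with concentration $\nu$,
$$\rho=d\,\{1-\mathcal I_0(\nu)^{-2}\},$$
where $\mathcal I_0$ is the modified Bessel function of order zero. The curves thus lag behind the regression curve, by an amount that vanishes exponentially in $\nu$.

Ordinary quantiles with origin at the antimode have $\Gamma'=\mu'/(2\pi)$. Along a least-slope curve, the ordinary level therefore drifts by $\{2\pi\mathcal I_0(\nu)^2\}^{-1}$ per radian travelled by $\mu$. In the circular simulation model of [1], $\nu=4$ and $\mu$ stays in a half circle. There the curves close, and the drift is below $0.004$.

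For $\mu(\varphi)=\varphi$ and a uniform design, Theorem 3.4 gives
$$\psi=\frac{1-e^{-2\nu\cos(\theta-\varphi)}}{\mathcal I_0(\nu)^2},\qquad\mathrm E\psi^2=\frac{\mathcal I_0(3\nu)/\mathcal I_0(\nu)-1}{\mathcal I_0(\nu)^4}.$$
Table 1 evaluates these formulas. We have not studied finite-sample behaviour.

Table 1. Rotation number and asymptotic standard deviation of $\sqrt n\,\hat\rho$, for von Mises errors, $\mu(\varphi)=\varphi$ and a uniform design.

| $\nu$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| $\rho$ | 0.116 | 0.376 | 0.808 | 0.992 |
| $(\mathrm E\psi^2)^{1/2}$ | 0.65 | 1.05 | 1.03 | 0.32 |

## Appendix

**Proof of Proposition 2.1.** The positive densities that are trigonometric polynomials of degree at most $M$ form an open convex subset of a finite-dimensional affine space. On this set a flat rule is a closed $C^1$ differential form, and hence exact. So $\rho=0$ for every Fejér mean of $f$ in $\theta$. These means converge to $f$ uniformly with all derivatives, and the continuity of $\alpha$ gives $\rho=0$ for $f$.

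For a curved rule, choose $h,a,b$ with $\Omega:=\Omega_h(a,b)\ne0$. For small $x\in\mathbb R^2$ put
$$h_x:=h+x_1a+x_2b,\qquad\omega:=\alpha_{h_x}(a)\,dx_1+\alpha_{h_x}(b)\,dx_2 .$$
Take a smooth $\beta$ supported in $(0,1)$ with $\int\beta'^2=1$, and let $\gamma:=(\beta',\beta)$. Then $\int\gamma_i'=\int\gamma_i\gamma_i'=0$ and $\int\gamma_1\gamma_2'=-\int\gamma_2\gamma_1'=1$. A first-order expansion of the coefficients of $\omega$ gives
$$\oint_{\pm\delta\gamma}\omega=\Omega\delta^2+o(\delta^2),\qquad\delta\to0, \tag{6}$$
where $\pm\delta\gamma$ is the loop $t\mapsto\pm\delta\gamma(t)$. Hence $f(\cdot\mid\varphi)=h_{\delta\gamma(\varphi/2\pi)}$, $0\le\varphi\le2\pi$, has $0<|\rho|<1$ for small $\delta>0$.

For rule (3) and uniform $h$, the function $r$ associated with $h+xa$ is $h-xa+O(x^2)$. Thus $\Omega_h(a,b)=\langle bJa\rangle-\langle aJb\rangle$, which equals $2\pi$ for $a=\cos$ and $b=\sin$.

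**Proof of Theorem 3.1.** Put $\sigma:=\min(s,1)$. We use three standard facts.

First, for $\kappa\ge1$ and each integer $j\ge0$,
$$\|K_\kappa^{(j)}\|_1\le C_j\kappa^{j/2},\qquad\|K_\kappa^{(j)}\|_\infty\le C_j\kappa^{(j+1)/2},\qquad\int_{-\pi}^{\pi}|t|^sK_\kappa(t)\,dt\le C\kappa^{-s/2}.$$
Since $K_\kappa$ is even, smoothing a function of bounded $C^s$ norm changes it by $O(\kappa^{-s/2})$.

Second, by [13], if $x$ and $e$ are $\sigma$-Hölder with $\sigma>1/2$, then $\int e\,dx$ exists and
$$\Big|\int_t^{t'}e\,dx-e(t)\{x(t')-x(t)\}\Big|\le C[e]_\sigma[x]_\sigma|t'-t|^{2\sigma}. \tag{7}$$

Third, let $a_{kl}$ be the coefficients of $a$ in the basis $e^{\mathrm i(k\varphi+l\theta)}/(2\pi)$. Jackson's theorem in the variable $\varphi$ gives
$$\mathcal E_t(a):=\Big(\sum_{|k|\ge t}\sum_l|a_{kl}|^2\Big)^{1/2}\le Ct^{-s}\|a\|_{C^s}. \tag{8}$$

*Step 1: the pilot.* Put $\eta:=\kappa^{-1/2}$ and $\varepsilon:=\eta^s$. A derivative of order $j\le2$ of $\tilde p$ at a point is an average of independent terms bounded by $C\eta^{-2-j}$, with variances at most $C\eta^{-2-2j}$. By Bernstein's inequality, it deviates from its mean by more than $\eta^{s-j}/2$ with probability at most
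$$2\exp(-cn\eta^{2s+2})=2\exp\{-c(\log n)^{2s+2}\}.$$
Take a union bound over a grid of mesh $n^{-4}$, and use the deterministic bounds on the derivatives between grid points. Outside an event whose probability is smaller than any power of $n$, all derivatives of order $j\le2$ of $\tilde p-\mathrm E\tilde p$ are then uniformly bounded by $\eta^{s-j}$.

Treating increments shorter and longer than $\eta$ separately gives $\|\tilde p-\mathrm E\tilde p\|_{C^s}\le C$. Also $\mathrm E\tilde p\in\mathcal P(s,L)$. Hence, for large $n$ and outside that event,
$$\|\tilde p\|_{C^s}\le C,\qquad\tilde p\ge1/(2L),\qquad\|\tilde p-p\|_\infty\le C\varepsilon. \tag{9}$$
Since $|\Delta|\le C$, truncation to $[-n,n]$ does not increase the error, and it makes the exceptional event negligible. In Steps 2–5 we condition on the first half of the sample and assume (9).

*Step 2: linearization.* Let $y:=p/\tilde p-1$. The means of $A_i$ and $R_i$ have densities
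$$a^*=\tilde f+(g/\tilde g)(f-\tilde f),\qquad b^*=\tilde r\,(1-y+\langle\tilde ry\rangle),$$
both bounded in $C^s$. Put $z:=\tilde ry^2/(1+y)$. From $r\langle\tilde r/(1+y)\rangle=\tilde r/(1+y)=\tilde r(1-y)+z$ we obtain
$$f-a^*=(1-g/\tilde g)(f-\tilde f),\qquad r-b^*=z-r\langle z\rangle+(r-\tilde r)\langle\tilde ry\rangle .$$
Each term contains two factors that are uniformly $O(\varepsilon)$, and all factors are bounded in $C^\sigma$. So both $e=J(f-a^*)$ and $e=r-b^*$ satisfy
$$\|e\|_\infty\le C\varepsilon^2,\qquad[e]_\sigma\le C\varepsilon .$$

Fix $\theta$ and let $\|x\|_{C^\sigma}\le C$. Divide an interval of length at most $2\pi$ into $O(1/\tau)$ pieces of length at most $\tau:=\varepsilon^{1/\sigma}$. By (7), on that interval,
$$\Big|\int e\,dx\Big|\le C\big(\varepsilon^2\tau^{\sigma-1}+\varepsilon\tau^{2\sigma-1}\big)\le C\varepsilon^{3-1/\sigma}.$$
Integration by parts gives the same bound for $\int x\,de$.

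Define $\Gamma^*(\varphi):=\int_{\mathbb T}\int_0^\varphi b^*\,d(Ja^*)\,d\theta$. Since
$$r\,d(Jf)-b^*\,d(Ja^*)=r\,d\{J(f-a^*)\}+(r-b^*)\,d(Ja^*),$$
the increments of $\Gamma$ and $\Gamma^*$ over any such interval differ by at most $C\varepsilon^{3-1/\sigma}$.

For $s>1$ this bound is $n^{-s/(s+1)}$ up to logarithms, and so is $o(n^{-1/2})$. For $s\le1$ it is $n^{-(3s-1)/(2s+2)}$ up to logarithms. This is $o(u_n)$, because
$$(3s-1)(4s+1)-(4s-2)(2s+2)=4s^2-5s+3>0 .$$

*Step 3: the end points.* Put $B(a,b):=\int_{\mathbb T}\oint b\,d_\varphi(Ja)\,d\theta$. Then
$$B(a^*,\chi b^*)=\oint\chi\,d\Gamma^*=\int_{-\pi}^\pi K_\lambda(t)\{\Gamma^*(\varphi_1+t)-\Gamma^*(\varphi_0+t)\}\,dt .$$
For $s\le1$ we have $[\Gamma]_s\le C$ on intervals of length $2\pi$, by (7). For $s>1$ we have $[\Gamma']_{s-1}\le C$, by (3). With Step 2, this gives
$$|B(a^*,\chi b^*)-\Delta|\le C\big(\varepsilon^{3-1/\sigma}+\lambda^{-s/2}\big). \tag{10}$$
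The last term is absent for a full turn, because then $\Gamma(\varphi_1+t)-\Gamma(\varphi_0+t)=\rho$ for all $t$.

*Step 4: truncation of frequencies.* For real $a,b\in C^s$,
$$B(a,b)=\sum_k\sum_{l\ne0}\frac kl\,a_{kl}\overline{b_{kl}},$$
and $B_N(a,b)$ is the part of this sum with $|k|\le N$. The identity is immediate for trigonometric polynomials. It extends by Fejér approximation, since by (7) and (8) both sides are continuous in $C^{\sigma'}$ for $1/2<\sigma'<\sigma$. The Cauchy–Schwarz inequality on dyadic blocks gives
$$|B(a,b)-B_N(a,b)|\le\sum_{j\ge0}2^{j+1}N\,\mathcal E_{2^jN}(a)\,\mathcal E_{2^jN}(b).$$

We claim that $\mathcal E_t(\chi b^*)\le Ct^{-s}$ for $t\ge N$. Indeed, $\sqrt\lambda\le N^{(4s+1)/(4s+2)}\le t^{9/10}$. Jackson's theorem therefore provides a trigonometric polynomial $\chi_1$ of degree less than $t/2$ with
$$\|\chi-\chi_1\|_\infty\le Ct^{-20}\|\chi^{(20)}\|_\infty\le C(\sqrt\lambda/t)^{20}\le Ct^{-2}.$$
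Let $b_1$ be the part of $b^*$ with $|k|<t/2$. Then $\chi_1b_1$ has only frequencies $|k|<t$, and
$$\|\chi b^*-\chi_1b_1\|_2\le\|b^*-b_1\|_2+\|\chi-\chi_1\|_\infty\|b_1\|_2\le Ct^{-s}.$$
This proves the claim. As $s>1/2$, it follows that
$$|B(a^*,\chi b^*)-B_N(a^*,\chi b^*)|\le CN^{1-2s}\le Cu_n. \tag{11}$$

*Step 5: variance.* By bilinearity, $T-B_N(a^*,\chi b^*)=T_1+T_2$, where
$$T_1:=\frac1m\sum_i\big\{B_N(A_i-a^*,\chi b^*)+B_N(a^*,\chi(R_i-b^*))\big\},$$
$$T_2:=\frac1{m(m-1)}\sum_{i\ne j}B_N\big(A_i-a^*,\chi(R_j-b^*)\big).$$

The kernel of $T_2$ is the degenerate Hoeffding projection of $B_N(A_i-\tilde f,\chi(R_j-\tilde r))$. These two measures have bounded total variation and are carried by $\{\varphi=\Phi_i\}$ and $\{\varphi=\Phi_j\}$. The expression is thus bounded by $C|D_N'(\Phi_i-\Phi_j)|$. Since $g$ is bounded,
$$\mathrm ET_2^2\le C\|D_N'\|_2^2/n^2\le CN^3/n^2\le Cu_n^2. \tag{12}$$

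Let $S_N$ be the operator with Fourier multiplier $(k/l)\mathbf 1\{|k|\le N,\ l\ne0\}$. The $i$th summand of $T_1$ is the centred value at $(\Theta_i,\Phi_i)$ of
$$\psi_n:=\frac{S_N(\chi b^*)-\langle\tilde f\,S_N(\chi b^*)\rangle}{\tilde g}-\frac{\chi\tilde r}{\tilde p}\big\{S_Na^*-\langle\tilde r\,S_Na^*\rangle\big\}. \tag{13}$$
For $|k|\le N$ we have $|k|\le CN|e^{\mathrm ik/N}-1|$, so that $\|S_Nb\|_2\le CN\|b(\cdot,\cdot+1/N)-b\|_2$. Consequently $\|\psi_n\|_2\le C(N^{1-\sigma}+\|\chi'\|_2)$, and
$$\mathrm ET_1^2\le C\big(N^{2-2\sigma}+\|\chi'\|_2^2\big)/n. \tag{14}$$

For $s\ge1$, $N^{2-2\sigma}/n=1/n$. For $s<1$ it is at most $CN^{2-4s}\le Cu_n^2$, because $N^{2s}\le Cn$. Moreover $\|\chi'\|_2^2/n\le C\sqrt\lambda/n=Cn^{-2s/(2s+1)}$, and this term vanishes for a full turn.

Combining (10)–(12) and (14) proves the bound for $\hat\rho$. It also shows that
$$\mathrm E(\hat\Delta-\Delta)^2\le Cw_n^2,\qquad w_n:=n^{-s/(2s+1)}+u_n .$$

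*Step 6: the curve.* Write $\hat f=\hat p/\hat g$. Since $|J\hat f|\le1/2$,
$$g\,|\hat F-F|=|J\hat p-Jp+(g-\hat g)J\hat f|\le|J\hat p-Jp|+|\hat g-g| .$$
At each point, $J\hat p$ and $\hat g$ have bias $O(\lambda^{-s/2})$. Their variance is $O(\sqrt\lambda/n)$, because $|JK_\lambda|\le1/2$. Hence $\mathrm E(\hat F-F)^2\le Cw_n^2$ at each point.

The function $\hat F$ is increasing in $\theta$. So $\hat q>q+t$ implies $\hat F(q+t\mid\varphi_1)<\hat F(\theta_0\mid\varphi_0)+\hat\Delta$. On the other hand, $F(q+t\mid\varphi_1)\ge F(\theta_0\mid\varphi_0)+\Delta+ct$, since $f$ is bounded below. The case $\hat q<q-t$ is symmetric. Chebyshev's inequality gives
$$\mathrm P(|\hat q-q|>t)\le\min(1,Cw_n^2/t^2),$$
and integration over $t>0$ completes the proof.

**Proof of Theorem 3.2.** We use the following testing bound [15, Chapter 2]. Suppose that a mixture of sampling distributions has bounded $\chi^2$ divergence from a given one, and that under each component the target is at distance at least $t$ from its value under the given one. Then the minimax risk is at least a constant multiple of $t$.

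Take $h_x,\omega,\gamma$ from the proof of Proposition 2.1, and put $p_*(\theta,\varphi):=h(\theta)/(2\pi)$. Let $L_0:=\max(\|p_*\|_{C^s},1/\min p_*)$. For rule (3), $h$ is uniform and $L_0=4\pi^2$.

*The term $u_n$.* Let $\ell:=(\varphi_1-\varphi_0)/M$. For $\xi\in\{-1,1\}^M$ and $\varphi\in[\varphi_0,\varphi_0+2\pi)$, define
$$x_\xi(\varphi):=\delta\sum_{j=0}^{M-1}\xi_j\,\gamma\Big(\frac{\varphi-\varphi_0}{\ell}-j\Big),\qquad p_\xi(\theta,\varphi):=\frac{h_{x_\xi(\varphi)}(\theta)}{2\pi}.$$
For $s>1/2$ take $M=\lceil n^{2/(4s+1)}\rceil$ and $\delta=c_0M^{-s}$. For $s\le1/2$ take $M=n$ and $\delta=c_0M^{-1/2}$. In both cases $\|p_\xi-p_*\|_{C^s}\le Cc_0$, so $p_\xi\in\mathcal P(s,L)$ for small $c_0$.

Under $p_*$ we have $\rho=0$ and $q=\theta_0$. Under $p_\xi$, (6) gives, uniformly in $\xi$,
$$\rho=\Delta=M\delta^2\{\Omega+o(1)\},$$
which has exact order $c_0^2u_n$. The conditional density is $h$ at both $\varphi_0$ and $\varphi_1$, so $\int_{\theta_0}^qh=\Delta$. For small $c_0$, $\mathrm{dist}(q,\theta_0)$ therefore has the same order.

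The $M$ perturbations have disjoint supports and zero integrals. Hence $\int p_\xi p_{\xi'}/p_*=1+\zeta\sum_j\xi_j\xi_j'$, with $0\le\zeta\le C\delta^2/M$. For independent uniform signs,
$$\mathrm E_{\xi,\xi'}\Big(1+\zeta\sum_j\xi_j\xi_j'\Big)^n\le\cosh(n\zeta)^M\le\exp(Cn^2\delta^4/M)\le C.$$
The left side is one plus the $\chi^2$ divergence of the uniform mixture of the $p_\xi^{\otimes n}$ from $p_*^{\otimes n}$. This proves the bound $cu_n$ for both targets.

*The term $n^{-1/2}$.* Take $M=1$ and $\xi_0=1$. Then $\rho$ is a $C^1$ function of $\delta$, and by (6) it has nonzero derivative at some arbitrarily small $\delta_0$. The models with $\delta=\delta_0$ and $\delta=\delta_0+n^{-1/2}$ have bounded $n$-sample divergence. Their rotation numbers differ by a quantity of exact order $n^{-1/2}$.

*The term $n^{-s/(2s+1)}$.* There are an arbitrarily small $x$ and $e\in\{a,b\}$ with $\alpha_{h_x}(e)\ne Je(\theta_0)$. Otherwise $\omega$ would have constant coefficients near zero, contradicting $\Omega\ne0$.

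Let $\beta_0$ be smooth and supported in $(-1,1)$, with $\beta_0(0)=1$. With a uniform design, compare $f\equiv h_x$ with the periodic extension of
$$f(\cdot\mid\varphi)=h_x+\delta\,\beta_0\big((\varphi-\varphi_1)/\ell\big)\,e,\qquad\ell=n^{-1/(2s+1)},\quad\delta=c_0\ell^s .$$
Both models belong to the class, and their $n$-sample divergence is bounded because $n\delta^2\ell=c_0^2$.

Under the first model, $q=\theta_0$. Under the second, for large $n$, $f(\cdot\mid\varphi_0)=h_x$ and $\Delta=\int_0^\delta\alpha_{h_x+te}(e)\,dt$. By (4),
$$q-\theta_0=\delta\,\frac{\alpha_{h_x}(e)-Je(\theta_0)}{h_x(\theta_0)}+o(\delta),$$
which has exact order $n^{-s/(2s+1)}$.

**Proof of Theorem 3.4.** For $s>5/4$ we have $u_n=o(n^{-1/2})$. By (10)–(12) with $\chi\equiv1$,
$$T-\rho=T_1+o_P(n^{-1/2}).$$
Under (9), the functions $a^*-f$ and $b^*-r$ tend to zero uniformly and are bounded in $C^s$. As $s>1$, they tend to zero with their first derivatives. Hence $S_Na^*\to Sf$ and $S_Nb^*\to Sr$ in $L^2$, and (13) converges in $L^2$ to
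$$\frac{Sr-\langle fSr\rangle}{g}-\frac rp\{Sf-\langle rSf\rangle\}=\psi .$$
This expression shows that $\langle p\psi\rangle=0$, so $\mathrm E\psi=0$. Conditionally on the pilot, $T_1-m^{-1}\sum_i\psi(\Theta_i,\Phi_i)$ has mean zero and variance $o(1/n)$. Averaging over the two halves gives the expansion, and the central limit theorem gives the limit law.

For efficiency, consider the path $p(1+te)$ with $e$ smooth and $\mathrm Ee=0$. At $t=0$ we have $\dot f=f(e-\langle fe\rangle)$ and $\dot r=-r(e-\langle re\rangle)$. Since $\rho=\iint r\,Sf$ and $S$ is symmetric,
$$\dot\rho=\iint(\dot f\,Sr+\dot r\,Sf)=\mathrm E[\psi e].$$
Such scores are dense among the square-integrable functions of mean zero, so $\psi$ is the canonical gradient in the nonparametric model.

**Proof of Theorem 3.5.** An increasing affine change of $X$ does not affect $q$, so assume $I\subset(-\pi,\pi)$. Choose a smooth $w:\mathbb R\to[0,1]$, equal to one on $[x_0,x_1]$ and supported in the interior of $I$.

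Keep the $i$th observation with probability $w(X_i)$. Otherwise replace it by an independent draw from the density on $\mathbb T^2$ proportional to $1-w(\varphi)$. The new sample has density $wp+c_p(1-w)$ on $\mathbb T^2$, where $c_p$ is bounded above and away from zero uniformly over $\mathcal P_I(s,L)$. This density belongs to a fixed class $\mathcal P(s,L')$, and its conditional density on $[x_0,x_1]$ is unchanged. Theorem 3.1 therefore applies.

Average $\hat q$ over the auxiliary randomness. By Jensen's inequality the risk does not increase. The resulting estimator is equivariant, because the added responses are uniform.

The lower bound follows from the first and third constructions in the proof of Theorem 3.2, with the design uniform on $I$.

## References

[1] Di Marzio M, Fensore S, Panzera A, Taylor CC. A note on nonparametric estimation of circular conditional densities. Journal of Statistical Computation and Simulation. 2016; 86:2573–2582.

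[2] Di Marzio M, Panzera A, Taylor CC. Nonparametric circular quantile regression. Journal of Statistical Planning and Inference. 2016; 170:1–14.

[3] Klar B, Milošević B, Obradović M. Nonparametric estimation on the circle based on Fejér polynomials. 2024; arXiv:2411.19138.

[4] Ley C, Sabbah C, Verdebout T. A new concept of quantiles for directional data and the angular Mahalanobis depth. Electronic Journal of Statistics. 2014; 8:795–816.

[5] Hallin M, Liu H. Quantiles and quantile regression on Riemannian manifolds: a measure-transportation-based approach. 2024; arXiv:2410.15711.

[6] Otto F. The geometry of dissipative evolution equations: the porous medium equation. Communications in Partial Differential Equations. 2001; 26:101–174.

[7] Delon J, Salomon J, Sobolevski A. Fast transport optimization for Monge costs on the circle. SIAM Journal on Applied Mathematics. 2010; 70:2239–2258.

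[8] Gomes AMS, Rodrigues CS, San Martin LAB. The Wasserstein space of the circle is not flat. 2026; arXiv:2610.00625.

[9] Parrondo JMR. Reversible ratchets as Brownian particles in an adiabatically changing periodic potential. Physical Review E. 1998; 57:7297–7300.

[10] Bickel PJ, Ritov Y. Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā, Series A. 1988; 50:381–393.

[11] Birgé L, Massart P. Estimation of integral functionals of a density. The Annals of Statistics. 1995; 23:11–29.

[12] Laurent B. Efficient estimation of integral functionals of a density. The Annals of Statistics. 1996; 24:659–681.

[13] Young LC. An inequality of the Hölder type, connected with Stieltjes integration. Acta Mathematica. 1936; 67:251–282.

[14] Chaudhuri P. Nonparametric estimates of regression quantiles and their local Bahadur representation. The Annals of Statistics. 1991; 19:760–777.

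[15] Tsybakov AB. Introduction to nonparametric estimation. New York: Springer; 2009.
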